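# Exact peak tracking by the continuous hybrid differentiator: the critical exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** The continuous hybrid differentiator of Wang and Lin replaces a sign function by a power $\alpha\in(0,1)$, and so gives up exactness. In this paper, an exact property is shown to survive when $\alpha\le 1/3$. Take any four positive gains and any noise-free signal whose third derivative stays below an explicit bound. After a finite time, the estimate rises and falls precisely when the true derivative does, and equals it at every peak. For $\alpha>1/3$, no positive bound has this property. For $\alpha=1/3$, the best bound is found in closed form when the linear terms are absent, and also on an explicit region of hybrid gains. In these two cases, noise of size $\varepsilon$ causes a peak error of the optimal order $\varepsilon^{2/3}$.

**Keywords:** continuous hybrid differentiator, peak tracking, chattering, Lyapunov function, frequency analysis.

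## 1. Introduction

A velocity estimate is often read through its peaks: when they occur, how high they are, and whether they are real. Lag moves the peaks, and chattering adds false ones.

In [1], Levant gave a sliding mode differentiator which is exact in finite time when the second derivative of the signal has a known bound. Its admissible gains are characterized in [2]. With a third state, a bound on the third derivative is enough [3]. However, both designs contain a discontinuous term. For the present theory of exact differentiators, see [4].

In [5], Wang and Lin proposed the continuous hybrid differentiator

$$\dot x_1=x_2-F(x_1-v),\qquad \dot x_2=-g(x_1-v),\tag{1}$$

$$F(s)=k_1\lceil s\rfloor^{p}+k_2s,\qquad g(s)=k_3\lceil s\rfloor^{\alpha}+k_4s,\qquad p=\frac{1+\alpha}{2},\tag{2}$$

where $\lceil s\rfloor^a=|s|^a\operatorname{sgn}s$ and $0<\alpha<1$. The case $k_2=k_4=0$ is the homogeneous differentiator of [6, 7]. In [5], the error is bounded by a power of $\sup|\ddot v|$. The claims that chattering is avoided and that delay is compensated rest on continuity, describing functions and simulations.

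In [8], a large family of differentiators of arbitrary order is analysed. Its continuous members converge exactly for polynomial signals and satisfy input-to-state bounds otherwise. However, such bounds do not say whether the estimate has false peaks, or whether its true peaks are late. This question does not seem to have been asked.

In this paper, it is answered for noise-free signals with $|\dddot v|\le M$, and the effect of noise is then examined.

1. If $\alpha\le1/3$, all four gains are positive and $M$ is below an explicit bound, then after a finite time $x_2$ has exactly the peaks of $\dot v$, at the same instants and heights (Theorem 2). If $\alpha>1/3$, this fails for all gains and all $M>0$ (Theorem 1).
2. For $\alpha=1/3$, the admissible $M$ cannot exceed
$$M_0=\max_{0\le w\le k_1/7}P(w),\qquad P(w)=6w^3-2k_1w^2+k_3w.\tag{3}$$
Every $M<M_0$ is admissible if $k_2=k_4=0$, or if $k_1^2\le k_3$ and $0<k_2^2\le k_4$ (Theorem 3).
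3. Suppose the zeros of $\ddot v$ are simple and recur for arbitrarily large times. Below the above bounds, any two solutions coincide after a finite time. For $\alpha>1/3$, distinct solutions never meet (Theorem 4).
4. In the two cases of item 2, with $M<M_0$ and noise of size $\varepsilon\le1$, the error at time $t$ is eventually $O(\ddot v(t)^2+\varepsilon^{2/3})$ (Theorem 5). The supremum in the known bounds is thus replaced by the present value of $\ddot v$.

The main tool is a sign-indefinite, signal-dependent modification of the Lyapunov function of Moreno and Osorio [9], as adapted in [5]. The scaling used at $\alpha=1/3$ is that of the second-order differentiator in [3]. The upper bound in item 2 uses the classical idea of building a Dulac function from an invariant curve; see [10] for these notions.

## 2. Preliminaries

Throughout, $k_1,k_3>0$ and $k_2,k_4\ge0$. Let $e_1=x_1-v$, $e_2=x_2-\dot v$ and $u=-\ddot v$, with $u$ continuous. The error system is

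$$\dot e_1=e_2-F(e_1),\qquad \dot e_2=u-g(e_1).\tag{4}$$

Its right-hand side is continuous and grows at most linearly, so solutions exist for all times. Uniqueness is not assumed.

Two standard facts on continuous vector fields are used [11, Chapters II and VII]:

- If a solution is unique on a compact interval, then all solutions with nearby initial states and parameters are uniformly close to it.
- In the plane, when solutions are unique, a compact $\omega$-limit set without equilibria is a periodic orbit, and it encloses an equilibrium (Poincaré–Bendixson).

**Definition 1:** A zero $t_0$ of $u$ is *simple* if $\dot u(t_0)$ exists and is nonzero.

**Lemma 1:** Let $I$ be a compact interval of length $\tau$, with $k_2\tau+k_4\tau^2\le1/2$. Suppose that $e_1$ vanishes somewhere in $I$ and that $\min_I|e_2|+\tau\max_I|u|\le b$. Then

$$\max_I|e_1|\le\max\{6b\tau,\ C\tau^{2/(1-\alpha)}\},$$

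where $C$ depends only on $\alpha,k_1,k_3$.

**Proof:** Let $m=\max_I|e_1|$. From (4), $|e_2|\le b+\tau g(m)$ on $I$, and $m\le\tau(b+\tau g(m)+F(m))$. Therefore

$$m/2\le b\tau+k_3\tau^2m^\alpha+k_1\tau m^p.$$

One of the three terms is at least $m/6$. Since $1/(1-p)=2/(1-\alpha)$, the claim follows. ∎

**Lemma 2:** The solution of (4) with $e(t_0)=e^0$ is locally unique, in both time directions, in each of the following cases:

(i) $e^0\ne0$ or $u(t_0)\ne0$;

(ii) $\alpha>1/3$ and $t_0$ is a simple zero of $u$.

Moreover, $e_1(t)\sim \ell_j(t-t_0)^j$, where $\ell_j$ is the first nonzero number among $\ell_0=e_1^0$, $\ell_1=e_2^0$, $\ell_2=u(t_0)/2$ and $\ell_3=\dot u(t_0)/6$.

**Proof:** Let $t_0=0$ and $q=j(1-p)$. In both cases $q<1$. The asymptotic formula is clear for $j\le1$. For $j=2,3$, Lemma 1 gives $e_1=O(|t|^j)$. Hence

$$g(e_1)=O(|t|^{j-2q})=o(|t|^{j-2}),\qquad F(e_1)=O(|t|^{j-q})=o(|t|^{j-1}),$$

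and integration of (4) gives the formula.

Let $d$ be the difference of two solutions. By the formula and the mean value theorem, their values of $F$ and $g$ differ by at most $C|t|^{-q}|d_1|$ and $C|t|^{-2q}|d_1|$ respectively. The number $N=\sup_{0<|t|\le\tau}|d_1|/|t|^j$ is finite. Two integrations give $N\le C'N(\tau^{1-q}+\tau^{2-2q})$. Therefore $d=0$ for small $\tau$. ∎

## 3. Problem statement

### A. Shape exactness

Let $S_M$ be the set of $v\in C^2[0,\infty)$ such that $\ddot v$ is Lipschitz with constant $M$. No bound on $\ddot v$ itself is imposed.

**Definition 2:** Differentiator (1) is *shape-exact* on $S_M$ if, for every $v\in S_M$ and every solution, there is $T$ such that for all $t>T$

$$\operatorname{sgn}\dot x_2(t)=\operatorname{sgn}\ddot v(t),\tag{5}$$

$$\ddot v(t)=0\ \Longrightarrow\ x_1(t)=v(t),\quad x_2(t)=\dot v(t).\tag{6}$$

The *margin* $M^*$ is the supremum of such $M$, and is $0$ if there is none.

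Condition (5) is equivalent to $\operatorname{sgn}e_1=\operatorname{sgn}u$, and it excludes false peaks of any size. Condition (6) says that the true peaks have no delay and no height error. Together they imply that $x_2$ and $\dot v$ have the same total variation between any two zeros of $\ddot v$ after $T$. The problem is to decide when $M^*>0$, and to compute it.

### B. Exponents above 1/3

**Theorem 1:** Let $\alpha>1/3$, $M>0$ and $v=M\omega^{-3}\sin\omega t\in S_M$. If $\omega$ is large enough, then every solution has $|e_2|>\frac12\max|\dot v|$ at one at least of any three consecutive extrema of $\dot v$. In particular, $M^*=0$ for all gains.

**Proof:** Suppose that $|e_2|\le\frac12M\omega^{-2}$ at three consecutive extrema, which span an interval $I$. Then $x_2$ rises by at least $M\omega^{-2}$ on one half of $I$ and falls by at least as much on the other. Since $\dot x_2=-g(e_1)$, the function $e_1$ vanishes in $I$ and

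$$\max_I|g(e_1)|\ge \frac{M}{\pi\omega}.$$

Apply Lemma 1 with $\tau=2\pi/\omega$ and $b=(\frac12+2\pi)M\omega^{-2}$. Since $2/(1-\alpha)>3$, it gives $\max_I|e_1|=O(\omega^{-3})$, uniformly in the solution and in $I$. Therefore $\max_I|g(e_1)|=O(\omega^{-3\alpha})=o(\omega^{-1})$, which is a contradiction. ∎

## 4. Shape exactness of the hybrid differentiator

### A. Convergence

Let $f(s)=F(s)/s$ and $G(s)=\int_0^sg$. Select two parameters

$$0<c\le\frac{4p}{2p+1},\qquad \nu\in\mathbb R,$$

and define the even functions

$$A=(2-c)F'-\frac c2f,\qquad \Psi(s)=\int_0^s\Big(cF'-\frac{c^2}2f-2\nu A\Big)F\,dr,$$

$$B=sg-G-\frac\Psi2,\qquad \Lambda=\frac{cfB-\nu^2AF^2}{2|s|},\qquad K=2G+\Psi-\frac{c^2}4F^2.\tag{7}$$

Since $F'\ge pf$, we have $A\ge0$. Let $\Lambda_*=\inf_{s>0}\Lambda(s)$. With $y=e_2-F(e_1)$, and all functions evaluated at $e_1$, put

$$W=y^2+cFy+\Psi+2G-2ue_1=\Big(y+\frac c2F\Big)^2+K-2ue_1.\tag{8}$$

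The Lyapunov function of [5] is obtained by taking $c=1$, replacing $\Psi$ by $F^2/2$ and deleting $-2ue_1$. This last term makes $W$ indefinite, and the moving set $\{W\le0\}$ will carry the shape of the signal.

**Lemma 3:** Let $u$ be Lipschitz. Along (4), for almost all $t$ with $e_1\ne0$,

$$\dot W=-\frac c2fW-A(y+\nu F)^2-2|e_1|\Lambda-2\dot u\,e_1.\tag{9}$$

If $\Lambda_*>0$, then

$$K(s)\ge \frac{4\Lambda_*}{c}\,s\int_0^s\frac{dr}{F(r)}>0\qquad(s>0).\tag{10}$$

**Proof:** We have $\dot e_1=y$ and $\dot y=u-g-F'y$. Therefore

$$\dot W=-(2-c)F'y^2+(\Psi'-cFF')y+cF(u-g)-2\dot ue_1.$$

Adding $\frac c2fW$ cancels the term $cFu$ and gives

$$\dot W+\frac c2fW=-Ay^2-2\nu AFy-cfB-2\dot ue_1,$$

which is (9). Next, for $s>0$,

$$sK'-K=2B+\Big(\frac c2-2\nu\Big)sAF=\frac{4s\Lambda}{cf}+\frac{(c-2\nu)^2}{2c}\,sAF.$$

Hence $(K/s)'\ge4\Lambda_*/(cF)$. Since $K(s)=O(s^{2p})=o(s)$ at zero, (10) follows. ∎

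**Theorem 2:** (i) If $M<\Lambda_*$ for some choice of $(c,\nu)$, then (1) is shape-exact on $S_M$, with

$$T=\frac{\max\{W(0),0\}^{1-\theta}}{\mu(1-\theta)},\qquad \theta=\frac1{2-p},\qquad \mu=\min\Big\{\frac{ck_1}2,\ 2(\Lambda_*-M)\Big\}.\tag{11}$$

(ii) Let $\alpha\le1/3$ and let all four gains be positive. Put

$$\kappa=\min\Big\{\frac{\alpha k_3}{2(1+\alpha)k_1^2},\ \frac{k_4}{4k_2^2}\Big\},\qquad c=\min\{1,2\kappa\},\qquad\nu=0.$$

Then $\Lambda_*\ge\frac14c\kappa\min\{k_1,k_2\}^3>0$.

Consequently, for positive gains, $M^*>0$ if and only if $\alpha\le1/3$.

**Proof:** (i) Where $W>0$ and $e_1\ne0$, identity (9) gives

$$\dot W\le-\frac{ck_1}2|e_1|^{p-1}W-2(\Lambda_*-M)|e_1|\le-\mu W^\theta.\tag{12}$$

For the last step, use the first term if $|e_1|\le W^\theta$ and the second term otherwise.

If $W>0$ and $e_1=0$, then $\dot e_1^2=W>0$, so this zero of $e_1$ is isolated. The function $W(t)$ is continuous, and it is locally Lipschitz where $e_1\ne0$. Thus (12) can be integrated over any interval on which $W>0$. Therefore $W\le0$ for all $t\ge T$, that is,

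$$\Big(y+\frac c2F\Big)^2+K(e_1)\le2ue_1.\tag{13}$$

By (10) and (13), $e_1\ne0$ implies $ue_1>0$, and $e_1=0$ implies $e_2=0$. This proves (6).

For (5), it remains to exclude a time $t_0>T$ with $e(t_0)=0$ and $u(t_0)\ne0$. At such a time, Lemma 2 gives $e_1\sim\ell_2(t-t_0)^2$. So on a short interval to the left of $t_0$, $e_1\ne0$ and $f(e_1)=O(|t-t_0|^{\alpha-1})$ is integrable. By (9), $W\exp(\frac c2\int f\,dt)$ is strictly decreasing there, and it starts from a nonpositive value. Hence $W(t_0)<0$. This contradicts $e(t_0)=0$.

(ii) For $s>0$,

$$sg-G=\frac{\alpha k_3}{1+\alpha}s^{2p}+\frac{k_4}2s^2\ge\kappa F^2,\qquad \Psi\le\frac c2F^2.$$

Therefore $B\ge\kappa F^2/2$, and

$$\Lambda\ge\frac{c\kappa}4\frac{F^3}{s^2}\ge\frac{c\kappa}4\Big(k_1^3s^{(3\alpha-1)/2}+k_2^3s\Big).\tag{14}$$

Use the first term for $s\le1$ and the second for $s\ge1$. The last assertion follows together with Theorem 1. ∎

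**Remark 1:** In (14), the power terms act for small errors and the linear terms for large errors. Multiplying $k_1,k_2$ by $\lambda$ and $k_3,k_4$ by $\lambda^2$ multiplies the bound in (ii) by $\lambda^3$. So any given $M$ can be covered.

### B. Exact margin at the critical exponent

Consider the two gain conditions

**(H1)** $k_2=k_4=0$;

**(H2)** $k_1^2\le k_3$ and $0<k_2^2\le k_4$.

For the polynomial in (3),

$$P(w)-P\Big(\frac{k_1}7\Big)=\Big(w-\frac{k_1}7\Big)\Big[6\Big(w-\frac{2k_1}{21}\Big)^2+k_3-\frac{32k_1^2}{147}\Big].$$

Therefore

$$M_0=\frac{k_1k_3}7-\frac{8k_1^3}{343}\qquad\text{if }\ 32k_1^2\le147k_3.\tag{15}$$

Otherwise, $M_0$ is the value of $P$ at the smaller root of $P'$.

**Theorem 3:** Let $\alpha=1/3$. Then $M^*\le M_0$ for all gains. Under (H1) or (H2), some choice of $(c,\nu)$ gives $\Lambda_*=M_0$, and hence $M^*=M_0$.

**Proof:** Here $p=2/3$ and $c\le8/7$.

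*Step 1: lower bound.* Assume (H1). For $0<w\le k_1/7$, select $c=8w/k_1$ and $\nu=3w/k_1$. For $s>0$,

$$A=\tfrac43(k_1-7w)s^{-1/3},\qquad \Psi=(18w^2-2k_1w)s^{4/3},\qquad B=\Big(\frac{k_3}4+k_1w-9w^2\Big)s^{4/3}.$$

Substitution in (7) gives

$$\Lambda\equiv P(w).\tag{16}$$

Since $P'(0)>0$, the maximum in (3) is attained at some $w>0$. This $w$ gives $\Lambda_*=M_0$.

Assume (H2). Select $c=8/7$ and $\nu=0$, and let $r=s^{1/3}$. Then

$$\Lambda=\tfrac47(k_1+k_2r)(b_0-b_1r+b_2r^2),$$

$$b_0=\frac{k_3}4-\frac{2k_1^2}{49}>\frac{k_1^2}5,\qquad b_1=\frac{44k_1k_2}{245}<\frac{k_1k_2}5,\qquad b_2=\frac{k_4}2-\frac{6k_2^2}{49}>\frac{k_2^2}5.$$

All coefficients of this cubic in $r$ are positive. Therefore $\Lambda_*=\frac47k_1b_0=M_0$, by (15).

*Step 2: a ramp in the homogeneous case.* Let $M>M_0$ and $k_2=k_4=0$. Apply $u=-Mt$ on $[-1,0]$. Start at $t=-1$ from

$$\bar e=\big(g^{-1}(M),\,F(g^{-1}(M))\big),$$

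the equilibrium of (4) for $u\equiv M$. We claim that it is impossible to have both $e_1\ge0$ on $[-1,0]$ and $e(0)=0$.

Suppose that both hold. Let $z_1=e_1/|t|^3$, $z_2=e_2/t^2$ and $\sigma=-\ln|t|$. Then

$$\frac{dz_1}{d\sigma}=3z_1+z_2-F(z_1),\qquad \frac{dz_2}{d\sigma}=2z_2-g(z_1)+M.\tag{17}$$

Solutions of (17) are unique by Lemma 2(i). Lemma 1 gives $e_1=O(|t|^3)$, and then (4) gives $e_2=O(t^2)$. So our orbit is bounded, and it lies in $z_1\ge0$.

The equilibria in this half-plane are given by $z_1=w^3$ and $P(w)=M$. We have $P<M$ on $[0,k_1/7]$, and $P$ is convex for $w\ge k_1/9$. Therefore there is exactly one such equilibrium $z^*$, and it has $w>k_1/7$ and $P'(w)>0$. Its Jacobian has trace $5-2k_1/(3w)>0$ and determinant $P'(w)/(3w^2)>0$, so $z^*$ is repelling.

Our orbit is not $z^*$, since it starts with $z_2-F(z_1)=0\ne-3w^3$. By the Poincaré–Bendixson theorem, there is a periodic orbit $\Gamma\subset\{z_1\ge0\}$ which encloses $z^*$.

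Now select $c=8/7$. Then $A=0$, and by (16), $\Lambda\equiv\beta:=P(k_1/7)<M$. For $z_1\ge0$, the function $U=W/t^4$ is

$$U=\big(z_2-\tfrac37F(z_1)\big)^2+K(1)z_1^{4/3}-2Mz_1.$$

For $z_1>0$, identity (9) becomes

$$\frac{dU}{d\sigma}=\big(4-\tfrac47f(z_1)\big)U+2(M-\beta)z_1.\tag{18}$$

The orbit $\Gamma$ can touch $z_1=0$ only at $z=0$. There $z_1$ has a double zero by Lemma 2, so $f(z_1)$ is locally integrable along $\Gamma$. By (18), $U\exp(-\int(4-\frac47f)\,d\sigma)$ is strictly increasing along $\Gamma$. Thus $U$ vanishes at most once, and by periodicity it never vanishes. Since $U(0)=0$, it also follows that $\Gamma\subset\{z_1>0\}$.

Let $D=\{z_1>0,\ U<0\}$. This is the region between two graphs over an interval $0<z_1<s_0$, with $s_0\le\infty$. So $D$ is connected and simply connected, and its closure contains $0$. It contains $z^*$ by (18), because $f(z_1^*)=k_1/w<7$.

If $U>0$ on $\Gamma$, then $\Gamma$ encloses all of $D$. This is impossible, because $\Gamma$ has a positive distance from the line $z_1=0$. Therefore $\Gamma\subset D$. Let $X$ be the vector field (17), so that $\operatorname{div}X=5-\frac23f$. From (18), in $D$,

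$$\operatorname{div}\big(|U|^{-7/6}X\big)=|U|^{-7/6}\Big(\frac13+\frac{7(M-\beta)z_1}{3|U|}\Big)>0.$$

By Dulac's criterion, $D$ contains no periodic orbit. This proves the claim.

By the claim, either $e_1(t_1)<0<u(t_1)$ for some $t_1\in(-1,0)$, or $e(0)\ne0$. In the second case, Lemma 2 shows that $e(0)$ fixes the sign of $e_1$ for small $t>0$, and we continue with $u=\pm Mt$ of the opposite sign.

In both cases we obtain an $M$-Lipschitz input $u_0$ on some interval $[-1,t_1]$, with $u_0(-1)=M$. The solution from $\bar e$ is unique on this interval by Lemma 2(i), and

$$u_0(t_1)e_1(t_1)<0.\tag{19}$$

*Step 3: arbitrary $k_2,k_4$.* The change of variables

$$e_1=\lambda^3\tilde e_1(t/\lambda),\qquad e_2=\lambda^2\tilde e_2(t/\lambda),\qquad u=\lambda\tilde u(t/\lambda)$$

preserves $k_1,k_3$ and the Lipschitz constant of $u$. It replaces $k_2,k_4$ by $\lambda k_2,\lambda^2k_4$, so these two gains may be assumed as small as needed. By continuous dependence, (19) then holds for all solutions starting in a fixed open neighbourhood $\mathcal N$ of $\bar e$. The equilibrium $\hat e$ for $u\equiv M$ also lies in $\mathcal N$.

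For $u\equiv M$, the proper function

$$E=\int_{\hat e_1}^{e_1}(g(s)-M)\,ds+\frac12(e_2-\hat e_2)^2$$

satisfies $\dot E=-(g(e_1)-M)(F(e_1)-F(\hat e_1))$. By LaSalle's principle, all solutions tend to $\hat e$.

Now hold $u=M$ for at least one unit of time and until the state is in $\mathcal N$. Then apply $u_0$, return to $u=M$ with slope at most $M$, and repeat. The resulting signal belongs to $S_M$ and violates (5) at arbitrarily late times. Hence $M^*\le M_0$. ∎

**Remark 2:** In (3), $P(w)\le k_3w-8w^3\le\sqrt{k_3^3/54}$, with equality when $k_1=7w$ and $w^2=k_3/24$. So at $\alpha=1/3$, shape exactness on $S_M$ requires $k_3^3\ge54M^2$. Conversely, $k_3^3>54M^2$ suffices with $k_1=7\sqrt{k_3/24}$ and $k_2=k_4=0$.

### C. Finite duration of the transient

For a general signal the error does not tend to zero. Nevertheless, its dependence on the initial state can end in finite time.

**Theorem 4:** Suppose that all zeros of $\ddot v$ are simple.

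(i) Let $\alpha\le1/3$, $v\in S_M$ and $M<\Lambda_*$. Then solutions are unique in forward time. Any two solutions coincide from any zero of $\ddot v$ which is later than both of their times (11).

(ii) If $\alpha>1/3$, then solutions with different initial states never meet.

**Proof:** Part (ii) follows from Lemma 2. In (i), two solutions meet at the stated zero by Theorem 2, so only forward uniqueness is needed. By Lemma 2, a time shift and symmetry, it suffices to consider small $t>0$ when $e(0)=0$, $u(0)=0$ and $\dot u(0)>0$.

Since $W(0)=0$, inequality (13) holds for $t\ge0$. For $s>0$, the function $K$ is a linear combination of $s^{2p}$, $s^{1+p}$ and $s^2$. By (10), it is at least a positive multiple of $s^{2-p}$ near zero. As $2-p<1+p$, the coefficient of $s^{2p}$ is positive. Therefore (13) shows that

$$z_1=t^{-1/\alpha}e_1,\qquad z_2=t^{-p/\alpha}e_2$$

are bounded as $t\downarrow0$.

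Let $\rho=(1-\alpha)/(2\alpha)\ge1$ and $d\sigma=t^{-\rho}dt$, so that $\sigma\to-\infty$ as $t\downarrow0$. With a prime for $d/d\sigma$,

$$\begin{aligned}z_1'&=z_2-k_1\lceil z_1\rfloor^p-(k_2t^\rho+\alpha^{-1}t^{\rho-1})z_1,\\ z_2'&=u/t-k_3\lceil z_1\rfloor^\alpha-k_4t^{2\rho}z_1-p\alpha^{-1}t^{\rho-1}z_2.\end{aligned}$$

Let $\chi=1$ if $\alpha=1/3$ and $\chi=0$ otherwise. Put $\phi(s)=k_1\lceil s\rfloor^p+3\chi s$ and $\psi(s)=k_3\lceil s\rfloor^\alpha$. As $\sigma\to-\infty$, the system converges locally uniformly to

$$z_1'=z_2-\phi(z_1),\qquad z_2'=\dot u(0)-\psi(z_1)-2\chi z_2.\tag{20}$$

System (20) has a single equilibrium $z^*$. It has $z_1^*>0$, and its Jacobian $J$ has negative trace and positive determinant. The function

$$E=\int_{z_1^*}^{z_1}(\psi(s)-\psi(z_1^*))\,ds+\frac12(z_2-z_2^*)^2$$

satisfies, along (20),

$$E'=-(\psi(z_1)-\psi(z_1^*))(\phi(z_1)-\phi(z_1^*))-2\chi(z_2-z_2^*)^2.$$

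Consider a solution of (20) which is bounded on $\mathbb R$. As $\sigma\to-\infty$, Barbalat's lemma gives $z_1\to z_1^*$ and then $z_1'\to0$. Hence $E\to0$ at $-\infty$. Since $E$ is nonnegative and nonincreasing, this solution is $z^*$.

By the Arzelà–Ascoli theorem applied to time shifts, every solution from $e(0)=0$ therefore has $z(\sigma)\to z^*$ as $\sigma\to-\infty$. The difference $d$ of two such solutions satisfies $d'=(J+o(1))d$. A quadratic Lyapunov function of $J$, evaluated at $d$, is nonincreasing for very negative $\sigma$ and tends to $0$ at $-\infty$. Thus $d=0$ there. ∎

### D. Robustness analysis

**Theorem 5:** Let $\alpha=1/3$, let (H1) or (H2) hold, and let $0<M<M_0$. Suppose that (1) receives $v+\delta$, where $v\in S_M$ and $\delta$ is measurable with $|\delta|\le\varepsilon\le1$. Then every solution satisfies, after a finite time,

$$|x_2(t)-\dot v(t)|\le C\big(\ddot v(t)^2+\varepsilon^{2/3}\big),\tag{21}$$

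where $C$ depends only on $M$ and the gains.

**Proof:** Take $(c,\nu)$ from Step 1 of Theorem 3. The constants in $\lesssim$ depend only on $M$ and the gains.

First, $F^2\lesssim K$. Under (H1), this follows from (10) and homogeneity. Under (H2), it follows from $\Psi\ge0$, $2G\ge F^2/2$ and $c^2/4=16/49$. Also, $|e_1|\lesssim|F|^{3/2}$. Let

$$\mu_1=\min\{ck_1/4,\ 2(M_0-M)\},\qquad \eta=\mu_1/(8M).$$

If $W\le R^4$ and $\eta|u|\le R$, then (8) gives $F^2+y^2\lesssim R^4+R|F|^{3/2}$. Therefore

$$|F|+|y|\lesssim R^2,\qquad |e_1|\lesssim R^3.\tag{22}$$

The noise adds terms $\Delta_1,\Delta_2$ to (4), with $|\Delta_1|\lesssim\varepsilon^{2/3}$ and $|\Delta_2|\lesssim\varepsilon^{1/3}$. So it adds $W_{e_1}\Delta_1+W_{e_2}\Delta_2$ to (9), where

$$W_{e_2}=2y+cF,\qquad W_{e_1}=-F'W_{e_2}+cF'y+\Psi'+2g-2u.$$

Let $Z=\max\{W,0\}^{1/4}$, and consider the times at which

$$Z>\eta|u|+C_0\varepsilon^{1/3}.\tag{23}$$

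There (22) holds with $R=Z$, and so $1\lesssim fZ$. Moreover, $F'\le f$ and $|\Psi'|+|g|\lesssim f|F|$. Hence $|W_{e_1}|\lesssim fZ^2$ and $|W_{e_2}|\lesssim fZ^3$.

For a large constant $C_0$, the added terms are therefore at most $\frac c4fW$. The zeros of $e_1$ within (23) are also isolated, since $|e_2|=Z^2>2\sup|\Delta_1|$ at them. As in (12), we get $\dot W\le-\mu_1W^{3/4}$.

Thus $Z-\eta|u|$ decreases at rate at least $\mu_1/8$ while (23) holds. After a finite time, (23) fails forever. Then (22), with $R=\eta|u|+C_0\varepsilon^{1/3}$, gives (21), because $e_2=y+F$. ∎

**Remark 3:** The order $\varepsilon^{2/3}$ at the peaks is optimal, by the usual two-signal argument (compare [1]). Let $\omega^3=M/\varepsilon$. The signals $\pm\varepsilon\sin\omega t$ belong to $S_M$, and both can be measured as $0$. At their common extrema, the two derivatives differ by $2M^{1/3}\varepsilon^{2/3}$. For comparison, the first-order differentiator of [1] has worst-case error of order $\varepsilon^{1/2}$ even when $v=0$.

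## 5. Frequency analysis

The describing function method of [5] replaces $F$ and $g$ by positive gains $N_1$ and $N_2$. The resulting transfer function from $\dot v$ to $x_2$ is $N_2/(s^2+N_1s+N_2)$, which has a phase lag at every positive frequency. The true periodic response behaves differently at its peaks.

**Corollary 1:** Let $\alpha\le1/3$ and $v=a\sin\omega t$, with $a,\omega>0$ and $a\omega^3<\Lambda_*$. Then (1) has a unique periodic solution, and every solution reaches it in finite time. Along it,

$$x_2(n\pi/\omega)=(-1)^na\omega,$$

and $x_2$ is strictly monotone between these instants.

**Proof:** The solution with $e(0)=0$ has $T=0$ in (11). So it satisfies (5) and (6) for all $t>0$. It is periodic by forward uniqueness, and all other solutions join it by Theorem 4(i). ∎

Thus, on the whole band $\omega<(\Lambda_*/a)^{1/3}$, the peak gain is exactly $1$ and the peak delay is exactly $0$. The estimate is not exact between the peaks: over each half-period between them, $\int e_2\,dt=\int F(e_1)\,dt\ne0$.

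## 6. Example

The noisy simulation in [5] uses $v=2\sin t$ and, for $t>1$, the parameters

$$\alpha=0.2,\qquad k_1=k_2=1,\qquad k_3=k_4=8.$$

We check that this design satisfies the condition of Corollary 1. Select $c=12/11$ and $\nu=0$, and let $r=s^{1/5}$. Then

$$\Psi=\frac{6r^6+42r^8+30r^{10}}{121},\qquad B=\frac43r^6+4r^{10}-\frac\Psi2\ge r^6(1.3-0.18r^2+3.87r^4).$$

Therefore $\Lambda\ge\frac6{11}h(r)$, where

$$h(r)=1.3r^{-1}+1.12r+3.69r^3+3.87r^5.$$

The function $h$ is convex, with $h(1/2)>3.742$ and $-0.104<h'(1/2)<0$. Its tangent at $1/2$ gives $h\ge3.69$ for $r\le1$, and the same bound is clear for $r>1$. Hence

$$\Lambda_*>2.01>2=\max|\dddot v|.$$

So, without noise and from any initial state, this differentiator gives exactly $x_2(n\pi)=2(-1)^n$ for all large $n$, and eventually has no other extrema.

## 7. Conclusion

With positive gains, the continuous hybrid differentiator reproduces the peaks and the monotonicity of the derivative on some class $S_M$, $M>0$, if and only if $\alpha\le1/3$. At $\alpha=1/3$, under (H1) or (H2), the margin is given by (3) and the peak error under noise has the optimal order. For other positive gains, and for $\alpha<1/3$, only bounds on the margin are obtained. The endpoint $M=M_0$ is not decided.
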